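# Reasoning about Action: The Existence Problem for Plausible Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo and Foo treat the frame and qualification problems together by selecting *Q-plausible* sets of assumptions. We ask whether a consistent ground action theory always has such a set. It does when there are finitely many fluents and the narrative is finite. With a periodic narrative it need not, even if all rules run forward in time. If the forward rules are also periodic, existence is 3-EXPSPACE-complete, with numerals in unary. For finitely many forward schemata with linear time expressions it is $\Sigma^1_3$-complete, and one such theory has a Q-plausible set exactly when there is a non-constructible real. Without the forward restriction it is $\Sigma^1_4$-complete. A lexicographic variant of the semantics restores existence for all consistent forward theories.

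## 1. Motivation and Introduction

In the framework of Vo and Foo (2005), a reasoner assumes that fluents persist and that actions succeed. An assumption may have to be given up although nothing attacks it. It is then *leniently rejected*, and marks something that the reasoner cannot explain. The Q-plausible sets are chosen from the maximal consistent sets of assumptions in three rounds:

1. minimise the leniently rejected frame assumptions;
2. among the survivors, maximise the qualification assumptions;
3. among the new survivors, maximise the frame assumptions.

One attraction of this policy is that it gives answers where stable semantics gives none. On a finite set of assumptions it always leaves a survivor. But time in this framework is the integers, so there are infinitely many assumptions. *Does a consistent domain description always have a Q-plausible set, and if not, how hard is it to tell?* We know of no earlier treatment of this question. Two lines of work are close to it.

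### 1.1 Existence in Argumentation

1. Minimising lenient rejection is the assumption-based form of Verheij's (1996) stage semantics. Infinite argumentation frameworks can lack stage extensions, but finitary ones always have them (Baumann & Spanring, 2015). Our Theorem 2 adapts the compactness argument behind that result.

2. Andrews and San Mauro (2025) and Xu and Luo (2026) study decision problems for the standard semantics of computable frameworks. All of those problems lie within the second level of the analytical hierarchy.

### 1.2 Existence of Minimal Models

1. Bozzelli and Pearce (2015) prove that the existence of a minimal model, or of an equilibrium model, of a linear temporal formula is EXPSPACE-complete. They note that "$p$ infinitely often" has no minimal model. Our first counterexample obtains this condition from lenient rejection.

2. Schlipf (1986, 1987) places the existence of countable minimal models under circumscription at $\Sigma^1_2$. He shows that for models of arbitrary cardinality, existence can depend on the continuum hypothesis.

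3. Cadoli, Eiter, and Gottlob (2005) show that nesting finite circumscriptions climbs the polynomial hierarchy. We borrow the idea that each minimisation can supply a quantifier. In our setting, however, the three orderings are fixed, and no constraint can be inserted between them.

### 1.3 Towards an Answer

Our results are as follows. All domains are ground and have finitely many fluents. The classes are defined in Section 3.

| Consistent domains | Existence of a Q-plausible set |
|---|---|
| finite narrative, arbitrary rules | always (Theorem 1) |
| periodic forward presentations | 3-EXPSPACE-complete (Theorem 3) |
| forward presentations | $\Sigma^1_3$-complete (Theorem 4) |
| all presentations | $\Sigma^1_4$-complete (Theorem 5) |

The periodic case is two exponentials above minimal temporal satisfiability. The forward case is one level above countable circumscription. That level matters, because by Shoenfield's theorem forcing cannot change the truth of a $\Sigma^1_2$ sentence. Here forcing can change whether a fixed, finitely presented, propositional action theory has any Q-plausible set.

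Sections 2 and 3 give the definitions, and Section 4 the positive results. Section 5 develops the construction behind the negative results of Section 6. Lemmas are proved where they are stated, and theorems in the Appendix.

## 2. Selecting Assumptions by Argumentation

We use the ground form of Vo and Foo's Definition 4.7, in which all time points are integers. Let $\mathcal F$ be a finite set of fluents and let $l$ range over fluent literals. A *domain formula* is a propositional combination of atoms $[t]f$ (fluent $f$ holds at $t$) and $[s,t]\alpha$ (action $\alpha$ occurs from $s$ to $t$). We identify $[t]\neg f$ with $\neg[t]f$.

The assumption base $\mathcal{AB}$ consists of further atoms: the *frame assumptions* $[t]FA_l$ and the *qualification assumptions* $[s,t]AQ_l$. The subscripts $FA$ and $AQ$ denote the two parts of a set of assumptions. The symbol $\subset$ denotes strict inclusion.

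**Definition 2.1** A *domain* consists of a set $\Gamma$ of domain formulas, called the *narrative*, and a set of inference rules. The rules comprise classical propositional logic, all *frame rules*
$$\frac{[t]l,\ [t]FA_l}{[t+1]l},$$
and some *action rules* and *qualification rules*
$$\frac{\Phi,\ [s,t]\alpha,\ [s,t]AQ_l}{[t]l\wedge\neg[s]FA_{\neg l}},\qquad\frac{\Phi}{\neg[s,t]AQ_l},$$
where $\Phi$ is a finite set of domain formulas.

For $\Delta\subseteq\mathcal{AB}$, let $E(\Delta)$ be the set of formulas derivable from $\Gamma\cup\Delta$. The set $\Delta$ is *consistent* if $E(\Delta)$ is, and the domain is consistent if $\emptyset$ is. The assumptions *attacked* by $\Delta$ form the set $Att(\Delta)=\{\delta\mid\neg\delta\in E(\Delta)\}$.

No assumption outside a consistent set is derivable from it. A nonempty set attacks itself exactly when it is inconsistent. Hence Vo and Foo's Definitions 4.3–4.6, 5.9 and 5.10 take the following form.

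**Definition 2.2** A set $\Delta$ is *presumable* iff it is maximal consistent. Its *leniently rejected* assumptions are $Lr(\Delta)=\mathcal{AB}\setminus(\Delta\cup Att(\Delta))$. It is *plausible* iff $Lr(\Delta)$ is minimal among presumable sets.

**Definition 2.3** Let $\mathcal P_0$ be the family of presumable sets. Define:

1. $\mathcal P_1$: the members of $\mathcal P_0$ whose $Lr_{FA}(\Delta)$ is minimal within $\mathcal P_0$;
2. $\mathcal P_2$: the members of $\mathcal P_1$ whose $\Delta_{AQ}$ is maximal within $\mathcal P_1$;
3. $\mathcal P_3$: the members of $\mathcal P_2$ whose $\Delta_{FA}$ is maximal within $\mathcal P_2$.

All comparisons are by inclusion. The members of $\mathcal P_3$ are *Q-plausible*.

Maximal consistency looks like a fourth round of selection, but it can be dispensed with. For consistent $\Delta$, put $u(\Delta)=\mathcal{AB}_{FA}\setminus(\Delta\cup Att(\Delta))$. Let $\mathcal C_0$ be the family of all consistent sets. Obtain $\mathcal C_1,\mathcal C_2,\mathcal C_3$ from it by the same three rounds, using $u$ in place of $Lr_{FA}$.

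**Lemma 1** *$\mathcal C_3=\mathcal P_3$.*

*Proof.* Derivations are finite, so each consistent $\Delta$ has a presumable extension $\Delta^*$. In each of the three orderings, a consistent superset of $\Delta$ is at least as good as $\Delta$. By induction, each $\mathcal C_i$ is therefore closed under consistent supersets.

If $\Delta'\in\mathcal C_{i-1}$ beats a set in round $i$, so does $\Delta'^*\in\mathcal C_{i-1}\cap\mathcal P_0$. A second induction gives $\mathcal C_i\cap\mathcal P_0=\mathcal P_i$.

Finally, let $\Delta\in\mathcal C_3$. Then $\Delta^*\in\mathcal C_3$, and it beats $\Delta$ in neither round 2 nor round 3. So $\Delta=\Delta^*\in\mathcal P_0$. □

## 3. Domain Descriptions

### 3.1 Forward Domains

**Definition 3.1** A domain is *forward* iff:

1. $\Gamma$ consists of literals $[t]l$ and occurrences $[t,t+1]\alpha$ with $t\ge0$;
2. every action or qualification rule concerns an interval $[t,t+1]$ with $t\ge0$;
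3. in such a rule, $\Phi$ consists of fluent literals, at times in $[0,t]$ for an action rule and in $[0,t+1]$ for a qualification rule.

In a forward domain, only the sets $\mathcal{AB}_t=\{[t]FA_l,\ [t,t+1]AQ_l\mid l\text{ a fluent literal}\}$ with $t\ge0$ matter. All other assumptions are never used or attacked, and we leave them out.

A consistent set of literals classically entails no further literal. So the set $L_t$ of fluent literals derived at time $t$ is found by forward chaining. The set $\Delta$ is consistent iff this chaining produces no complementary pair and negates no member of $\Delta$.

**Observation 1** *In a forward domain, the set $L_{t+1}$, the attacks on $\mathcal{AB}_t$, and the presence of a conflict up to that step depend only on $\Delta\cap(\mathcal{AB}_0\cup\dots\cup\mathcal{AB}_t)$. Hence $\mathcal C_0$ is compact in the product topology, and $Att$ and $u$ are continuous on it.*

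### 3.2 Presentations

**Definition 3.2** A *presentation* is a finite list of schemata for the narrative, the action rules and the qualification rules. Time points are expressions $a_1n_1+\dots+a_kn_k+b$. The coefficients are natural numbers written in unary, and the parameters $n_i$ range over $\mathbb N$.

A presentation is *forward* iff it uses one parameter $n$ and describes a forward domain. A forward presentation is *periodic* iff all nonzero slopes $a$ in its expressions $an+b$ are equal.

The *existence problem* asks whether the domain described by a presentation has a Q-plausible set.

## 4. Domains in Which Existence Is Guaranteed

The usual benchmark scenarios have finite narratives, and they are safe whatever their rules say.

**Theorem 1** *Every consistent domain with finitely many fluents and a finite narrative has a Q-plausible set.*

For infinite narratives, we can secure existence by making fewer comparisons.

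**Definition 4.1** A set $\Delta\in\mathcal P_1$ is *lexicographically plausible* iff no presumable $\Delta'$ satisfies both $Lr_{FA}(\Delta')=Lr_{FA}(\Delta)$ and $\Delta_{AQ}\subset\Delta'_{AQ}$.

Every Q-plausible set is lexicographically plausible. Qualification assumptions still take precedence over frame assumptions, but only between sets that leave the same things unexplained. A lexicographic third round would remove nothing, since presumable sets are maximal.

**Theorem 2** *Every consistent forward domain has a plausible set and a lexicographically plausible set.*

So in a consistent forward domain, any failure of existence arises in round 2 or round 3.

## 5. Representing Selection Problems in Dynamic Domains

### 5.1 Selection Systems

**Definition 5.1** A *selection system* consists of a finite set of *tracks*, some of them *locked*, and finitely many *requirements* $\chi_j(n)$. Each requirement is a Boolean combination of atoms "$an+b\in v$", where $v$ is a track and $a,b\in\mathbb N$.

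A *configuration* $x$ assigns a subset of $\mathbb N$ to each track. Configurations are ordered by trackwise inclusion. Put $cost(x)=\{(j,n)\mid\chi_j(n)\text{ is false in }x\}$. The *solutions* are the configurations that survive three rounds:

1. Keep those of minimal cost under inclusion.
2. Discard $x$ if some survivor $y\supset x$ of round 1 agrees with $x$ on the locked tracks.
3. Discard $x$ if some survivor $y$ of round 2 satisfies $y\subset x$.

**Lemma 2** *Given a selection system with requirements in disjunctive normal form, one can construct in polynomial time a consistent forward presentation whose Q-plausible sets correspond bijectively to the solutions. The set corresponding to $x$ derives $[2n+1]v$ if $n\in v$ in $x$, and $\neg[2n+1]v$ otherwise. If all slopes in the system are 0 or 1, the presentation is periodic.*

*Proof.* The fluents are the tracks and one fluent $e_j$ for each requirement. For all $n$, $v$ and $j$, the narrative contains
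$$[2n,2n+1]set,\quad[2n+1,2n+2]reset,\quad\neg[2n]v,\quad\neg[2n]e_j,\quad[2n+1]e_j.$$
Call a pair $(v,n)$ a *cell*. Its assumptions are
$$\delta_1=[2n]FA_{\neg v},\qquad\delta_2=[2n,2n+1]AQ_v,$$
$$\delta_3=[2n+1]FA_v,\qquad\delta_4=[2n+1,2n+2]AQ_{\neg v},$$
and, if $v$ is locked, $\delta_5=[2n,2n+1]AQ_{\neg v}$. Its rules are
$$\frac{[2n,2n+1]set,\ \delta_2}{[2n+1]v\wedge\neg\delta_1},\qquad\frac{[2n+1,2n+2]reset,\ \delta_4}{\neg[2n+2]v\wedge\neg\delta_3},\qquad\frac{[2n+1]v}{\neg\delta_5}.\tag{1}$$
For unlocked tracks, omit the last rule and every later mention of $\delta_5$.

Let $A$ be the larger of 1 and the greatest slope in the system, and let $B$ be the greatest offset. Put $s_n=2(An+B+1)$. For each disjunct of $\chi_j$, add the rule
$$\frac{\Phi,\ [s_n,s_n+1]set,\ [s_n,s_n+1]AQ_{e_j}}{[s_n+1]e_j\wedge\neg[s_n]FA_{\neg e_j}},\tag{2}$$
where $\Phi$ is that disjunct with each atom "$an+b\in v$" replaced by $[2(an+b)+1]v$. The presentation is forward, and it is periodic if $A=1$.

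*Presumable sets.* Call the assumptions $[2n]FA_{\neg e_j}$ and $[2n+1]FA_{e_j}$ *impossible*. Each yields a contradiction with the narrative. In every cell, so does each of the pairs
$$\{\delta_1,\delta_2\},\quad\{\delta_2,\delta_3\},\quad\{\delta_3,\delta_4\},\quad\{\delta_2,\delta_5\}.$$
Suppose $\Delta$ contains no impossible assumption and no such pair. Then the only literals derived beyond $\Gamma\cup\Delta$ are:

- $\neg[2n+1]v$, when $\delta_1\in\Delta$;
- $[2n+1]v$, $\neg\delta_1$ and $\neg\delta_5$, when $\delta_2\in\Delta$;
- $\neg\delta_3$, when $\delta_4\in\Delta$;
- negations of impossible assumptions, by (2).

So $\Delta$ is consistent. A presumable set therefore contains all the possible assumptions that belong to no cell. In each cell it chooses, independently, one of three states:
$$\textit{on}=\{\delta_2,\delta_4\},\qquad\textit{off}=\{\delta_1,\delta_4,\delta_5\},\qquad\textit{idle}=\{\delta_1,\delta_3,\delta_5\}.$$
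Its configuration $x$ consists of the cells that are on. It derives $[2n+1]v$ for these cells and $\neg[2n+1]v$ for the others.

*Round 1.* In each state, every missing frame assumption of the cell is attacked. The impossible assumption $[s_n]FA_{\neg e_j}$ is attacked iff $\chi_j(n)$ holds in $x$. The other impossible assumptions are never attacked. So $Lr_{FA}$ is the disjoint union of a fixed set and a copy of $cost(x)$. Thus $\mathcal P_1$ consists of the presumable sets whose configurations have minimal cost.

*Round 2.* Let $\Delta(x)$ be the presumable set with configuration $x$ and no idle cell. It beats every other presumable set with configuration $x$, because of $\delta_4$. So only the sets $\Delta(x)$ need be considered, either as candidates or as competitors. From the list of states, $\Delta(x)_{AQ}\subseteq\Delta(y)_{AQ}$ iff $x\subseteq y$ and the two agree on the locked tracks.

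*Round 3.* Likewise, $\Delta(x)_{FA}\subseteq\Delta(y)_{FA}$ iff $y\subseteq x$. □

**Example 1** Take one locked track $U$ and the requirements
$$n\notin U\wedge n+1\in U,\qquad n\notin U\vee n+1\in U.\tag{3}$$
Think of a lamp that may be lit on any day, and of two bells that ring every day. The first bell is explained when a lit day follows an unlit day. The second is explained unless an unlit day follows a lit day.

Identify $U$ with its characteristic function, and put $\partial U(n)=U(n+1)-U(n)$. Then $cost(U')\subseteq cost(U)$ iff $\partial U'\ge\partial U$ pointwise. We claim that round 1 leaves exactly
$$\mathcal U=\{U\subseteq\mathbb N\mid U\text{ is infinite and }0\notin U\}.$$
If $0\in U$, removing 0 raises one value of $\partial U$ and changes no other. If $U$ is finite, adding all sufficiently large numbers does the same. Now let $U\in\mathcal U$ and $\partial U'\ge\partial U$. Then $U'-U$ is nondecreasing, is nonnegative at 0, and is nonpositive infinitely often. So $U'=U$, which proves the claim.

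Round 2 removes nothing, and $\mathcal U$ has no minimal member. By Lemma 2, **there is a consistent periodic forward domain with three fluents and no Q-plausible set.** □

REMARK: Deleting round 3 would not help. Exchange $\in$ and $\notin$ in (3), and unlock $U$. Round 1 leaves the coinfinite sets containing 0, and round 2 leaves nothing.

REMARK: Vo and Foo's Definition 4.1 asks that rules with jointly consistent premises have jointly consistent conclusions. Their rules (5) and (9) show that this cannot be meant to include the frame rules. The conclusions of all our rules (1) and (2) are jointly consistent.

### 5.2 One Quantifier for Each Round

Let $Z,Y,X,W$ be disjoint finite tuples of tracks, with a distinguished track $K$ in $W$. Let $\varphi(n)$ be a finite conjunction of clauses, each with at most three literals of the kind in Definition 5.1. Say that a value of $(Z,Y,X)$ is *refuted* iff some value of $W$ makes $K$ nonempty and $\varphi(n)$ true for all $n$.

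**Lemma 3** *From $\varphi$ one can construct in polynomial time a selection system, in disjunctive normal form, whose solutions correspond bijectively, by restriction to the tracks $Z$, to the values of $Z$ such that*
$$\forall Y\,\exists X:\ (Z,Y,X)\text{ is not refuted}.\tag{4}$$
*The only slopes used are 0, 1 and those of $\varphi$.*

The construction uses saturation, as in Eiter and Gottlob (1995). Auxiliary configurations evaluate the quantifiers, and Example 1 then eliminates all of them.

*Proof.* Add a tuple $Z'$ of the same length as $Z$, a track $U$, and three flag tracks $M_3,M_1,M_0$. Lock every track except $M_1$ and those in $X$.

The *mode* of a configuration is the first $i$ in the list $3,1,0$ with $0\in M_i$. It is 2 if there is no such $i$. The *normal form* $\hat x$ of $x$ is given by the following table, read componentwise on tuples. A star means that the track is left unchanged.

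| mode | $M_3$ | $M_1$ | $M_0$ | $Z$ | $Z'$ | $Y$ | $X$ | $W$ | $U$ | notation |
|---|---|---|---|---|---|---|---|---|---|---|
| 3 | ℕ | ∅ | ∅ | ∗ | ℕ∖Z | ℕ | ∅ | ∅ | ℕ | $\langle Z\rangle$ |
| 2 | ∅ | ∅ | ∅ | ∗ | ℕ∖Z | ∗ | ∅ | ∅ | ∗ | $\langle Z,Y;U\rangle$ |
| 1 | ∅ | ℕ | ∅ | ∗ | ℕ∖Z | ∗ | ∗ | ∅ | ∗ | $\langle Z,Y,X;U\rangle$ |
| 0 | ∅ | ∅ | ℕ | ∗ | ℕ∖Z | ∗ | ∗ | ∗ | ∗ | $\langle Z,Y,X,W;U\rangle$ |

Normalisation preserves the mode and is idempotent. The first group of requirements is:

- (i) for each track, "$x$ and $\hat x$ agree on this track at $n$".

The remaining requirements are evaluated in $\hat x$:

- (ii) "the mode is 3", "the mode is 2", "the mode is at most 1", and, for each $v$ in $Z,Y,X$, the two requirements "$n\in v$" and "$n\notin v$";
- (iii) the two requirements (3);
- (iv) "$n\in K$";
- (v) for each clause $\gamma$ of $\varphi$, "the mode is not 0, or $\gamma(n)$".

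Each requirement depends on a bounded number of atoms about $x$. So its disjunctive normal form has a bounded number of literals.

*Round 1.* If $x\ne\hat x$, then $cost(\hat x)\subset cost(x)$, so all survivors are normal. Let $x$ be normal and $cost(y)\subseteq cost(x)$. By (i), $y$ is normal. By (ii), it has the same $Z,Y,X$ as $x$, and its mode lies in the same class $\{3\}$, $\{2\}$ or $\{0,1\}$. It follows that every $\langle Z\rangle$ survives. By Example 1, $\langle Z,Y;U\rangle$ survives iff $U\in\mathcal U$.

In the class $\{0,1\}$, fix $Z,Y,X$. The cost from (iii) depends only on $U$. The cost from (iv) and (v) depends only on the mode and $W$. These choices are independent, so a configuration survives iff both costs are minimal.

Mode 1 violates every instance of (iv) and no instance of (v). A strictly smaller cost means mode 0, with $K\ne\emptyset$ and $\varphi(n)$ true for all $n$. Hence $\langle Z,Y,X;U\rangle$ survives iff $U\in\mathcal U$ and $(Z,Y,X)$ is not refuted.

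*Round 2.* No other normal configuration has the same locked tracks as $\langle Z\rangle$, so $\langle Z\rangle$ survives. The other normal configurations with the same locked tracks as $\langle Z,Y;U\rangle$ are the $\langle Z,Y,X;U\rangle$, and each strictly contains it. Hence $\langle Z,Y;U\rangle$ survives iff $U\in\mathcal U$ and $(Z,Y,X)$ is refuted for every $X$.

In modes 0, 1 and 2, survival of round 1 does not depend on which member of $\mathcal U$ is used. Since $U$ and $M_3$ are locked, the same is true of round 2.

*Round 3.* A survivor of mode 0, 1 or 2 is beaten by the survivor obtained by deleting one element of $U$. So only configurations $\langle Z\rangle$ can remain.

A normal configuration strictly below $\langle Z\rangle$ has the same $Z$, because of $Z'$. By the flags, it has mode 2. Conversely, every $\langle Z,Y;U\rangle$ is strictly below $\langle Z\rangle$. So $\langle Z\rangle$ remains iff no $\langle Z,Y;U\rangle$ survived round 2, which is (4). □

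## 6. Reasoning about Action over Infinite Narratives

### 6.1 Periodic Domains

**Theorem 3** *The existence problem for periodic forward presentations is 3-EXPSPACE-complete. Hardness holds for consistent presentations.*

### 6.2 Linear Time Expressions

When the slopes may differ, the Q-plausible sets can represent any $\Pi^1_2$ class. All analytical classes below are lightface, and a *real* is a subset of $\mathbb N$.

**Theorem 4** *From a $\Pi^1_2$ formula $\psi(z)$ one can compute a consistent forward presentation with a fluent $f$ such that every Q-plausible set decides each atom $[2^{i+1}+1]f$, and*
$$\Delta\mapsto\{i\mid[2^{i+1}+1]f\in E(\Delta)\}$$
*is a bijection from the Q-plausible sets onto $\{z\subseteq\mathbb N\mid\psi(z)\}$. Conversely, the Q-plausible sets of a forward presentation form a $\Pi^1_2$ class, uniformly in the presentation. The existence problem for forward presentations is $\Sigma^1_3$-complete.*

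**Corollary 1** *There are consistent forward presentations $D_1,D_2,D_3$ for which ZFC proves:*

1. *$D_1$ has a Q-plausible set iff there is a non-constructible real.*
2. *$D_2$ has at most one Q-plausible set, and has one iff $0^\#$ exists.*
3. *$D_3$ has a Q-plausible set, and all its Q-plausible sets derive $\neg[3]f$ iff every real is constructible.*

*Proof.* The formula "$z\in L$" is $\Sigma^1_2$, and "$z=0^\#$" is $\Pi^1_2$ (Jech, 2003, Chapter 25). Apply Theorem 4 to "$z\notin L$", to "$z=0^\#$", and to "$z=\emptyset$, or $0\in z$ and $z\notin L$". □

Thus $D_1$ has no Q-plausible set in Gödel's $L$, and acquires one when a Cohen real is added. If ZFC is consistent, it settles neither the existence question for $D_1$ nor the question about time 3 in $D_3$. By Theorem 2, ZFC does prove that all three domains have lexicographically plausible sets.

One schema whose premise looks arbitrarily far ahead adds exactly one more level.

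**Theorem 5** *The existence problem for arbitrary presentations is $\Sigma^1_4$-complete. Hardness holds for consistent presentations.*

## 7. Discussion and Future Work

Theorem 1 explains why scenarios with finite narratives reveal no difficulty. The failures above need only a narrative of period two, with literals as premises. In forward domains they arise because rounds 2 and 3 compare sets that an earlier round had found incomparable. Definition 4.1 removes those comparisons. The further selection that Vo and Foo suggest after their Example 5 chooses among Q-plausible sets, so it cannot restore existence.

Our results concern the argumentation-theoretic definitions and do not use Vo and Foo's model-theoretic characterisations. We have not treated their AD-plausible sets for indirect effects. We also leave open the complexity of inference from lexicographically plausible sets.

## Appendix A

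**Proof of Theorem 1.** Choose $T$ so that all time points of $\Gamma$ lie in $[-T,T]$. Call an assumption or fluent literal *inner* if its time points lie in this interval, and *outer* otherwise. There are finitely many inner ones.

Let $\Delta$ be consistent. Then $E(\Delta)$ is the classical closure of $\Gamma\cup\Delta$ and the literals concluded by frame, action and qualification rules. This has three consequences.

(a) The domain formulas in $E(\Delta)$ are the classical consequences of $\Gamma$ and the fluent literals in $E(\Delta)$. An assumption is attacked only if an action or qualification rule concludes its negation.

(b) Only action occurrences mentioned in $\Gamma$ are derivable. So action rules fire only on inner intervals, and no outer frame assumption is attacked.

(c) An outer fluent literal can only come from a frame rule. Derivations are finite, so none is derived before time $-T$. For each $l$, the times $t>T$ with $[t]l\in E(\Delta)$ form an initial segment of $\{T+1,T+2,\dots\}$. Call its length $k_l(\Delta)\in\mathbb N\cup\{\infty\}$.

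Adding an unattacked outer assumption $\delta$ to $\Delta$ yields no new rule conclusion, unless $\delta=[t]FA_l$ with $[t]l\in E(\Delta)$ and $[t+1]l\notin E(\Delta)$. So a presumable set contains every outer qualification assumption that it does not attack. By (c), it also omits at most one outer frame assumption for each $l$.

In particular, $\Delta_{FA}$ is cofinite and $Lr_{FA}(\Delta)$ is finite for every presumable $\Delta$. Since $\mathcal P_0\ne\emptyset$, we get $\mathcal P_1\ne\emptyset$.

Suppose $\mathcal P_2=\emptyset$. Then there are $\Delta^0,\Delta^1,\dots\in\mathcal P_1$ with strictly increasing qualification parts. Passing to a subsequence, we may assume that they contain the same inner assumptions and derive the same inner fluent literals. Dickson's lemma, applied to a finite power of $\mathbb N\cup\{\infty\}$, gives $i<j$ with $k_l(\Delta^i)\le k_l(\Delta^j)$ for all $l$.

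By (a), every qualification assumption attacked by $\Delta^i$ is attacked by $\Delta^j$. Hence $\Delta^j_{AQ}\subseteq\Delta^i_{AQ}$, a contradiction. So $\mathcal P_2\ne\emptyset$. Every nonempty family of cofinite sets has a maximal member, so $\mathcal P_3\ne\emptyset$. □

**Proof of Theorem 2.** Start with the nonempty compact family $\mathcal C_0$, and enumerate the frame assumptions. For each $\delta$ in turn, impose the condition $\delta\notin u(\Delta)$ if this leaves the family nonempty. By Observation 1 these conditions are closed, so the final intersection $\mathcal K$ is nonempty and compact.

Let $u^*$ be the set of those $\delta$ whose condition was not imposed. Every member of $\mathcal K$ has $u(\Delta)=u^*$. Every consistent set with $u(\Delta)\subseteq u^*$ belongs to $\mathcal K$. So $u^*$ is a minimal value of $u$.

Repeat the procedure inside $\mathcal K$, with the conditions $\delta\in\Delta$ for the qualification assumptions. This gives $\Delta\in\mathcal K$ with $\Delta_{AQ}$ maximal within $\mathcal K$. Any presumable extension of $\Delta$ lies in $\mathcal K$ and has the same qualification part. It is therefore lexicographically plausible.

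For a plausible set, run the first procedure with $\mathcal{AB}\setminus(\Delta\cup Att(\Delta))$ in place of $u(\Delta)$, over all assumptions, and take a presumable extension. □

**Proof of Theorem 3.** We use three results of Sistla, Vardi, and Wolper (1987):

- an $m$-state Büchi automaton can be complemented with $2^{O(m^2)}$ states;
- inclusion between Büchi automata is decidable in polynomial space;
- for $k\ge2$, satisfiability of prenex quantified propositional temporal formulas with $k$ alternating blocks, the first existential, is $(k-1)$-EXPSPACE-complete.

*(i) Membership.* Let the presentation have size $N$ and common slope $p$, taking $p=1$ if all slopes are zero. Encode $\Delta$ as the infinite word whose letter at $t$ records $\Delta\cap\mathcal{AB}_t$.

Each premise of a rule on $[t,t+1]$ refers either to a time at most $N$ or to a time within $N$ of $t$. So a deterministic automaton can perform the forward chaining. It stores $\min(t,N+1)$, the residue of $t$ modulo $p$, the first $N+1$ sets $L_s$, and the most recent $N+1$ of them. It has $2^{\mathrm{poly}(N)}$ states, recognises $\mathcal C_0$, and outputs $u(\Delta)$ letter by letter.

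Suppose we have a Büchi automaton for $\mathcal C_{i-1}$. To recognise the consistent sets beaten in round $i$, guess a competitor in $\mathcal C_{i-1}$ and run the deterministic automaton on both words. Check the relevant inclusion at every letter and its strictness at some letter. This multiplies the number of states by $2^{\mathrm{poly}(N)}$. Complementing, and intersecting with $\mathcal C_{i-1}$, gives $\mathcal C_i$.

So $\mathcal C_1$ has an automaton of doubly exponential size, and $\mathcal C_2$ one of triply exponential size. By Lemma 1, there is no Q-plausible set iff every member of $\mathcal C_2$ is beaten in round 3. This is an inclusion between automata of triply exponential size, and so is decidable in 3-EXPSPACE.

*(ii) Hardness.* We reduce from the truth of sentences
$$\exists Z\,\forall Y\,\exists X_0\,\forall G\ \xi,\tag{5}$$
where $\xi$ is a linear temporal formula. The tableau construction (Vardi & Wolper, 1994) gives a Büchi automaton $\mathfrak A$ that accepts $w=(Z,Y,X_0)$ iff $\exists G\,\neg\xi$ holds. Its states are bit vectors of polynomial length, which include the current values of $G$. Its initial states, transitions and accepting states are defined by propositional formulas of polynomial size.

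For $H\subseteq\mathbb N$, an *$H$-lasso* on $w$ is a finite run $q_0\dots q_j$ from an initial state such that, for some $i<j$, we have $i,j\in H$ and $q_i=q_j$, and one of $q_i,\dots,q_{j-1}$ is accepting. Büchi's (1962) Ramsey argument gives:

> $\mathfrak A$ rejects $w$ iff there is an infinite $H$ with no $H$-lasso on $w$.

Indeed, given an accepting run and an infinite $H$, some state occurs at infinitely many positions of $H$. This yields a lasso. Conversely, colour each pair $i<j$ by the set of states from which $\mathfrak A$ can read $w[i,j)$ and return, passing through an accepting state. Let $H$ be infinite and homogeneous. Any $H$-lasso can be continued through the later elements of $H$ to an accepting run. So if $w$ is rejected, this $H$ has no lasso.

Now define a nondeterministic automaton $\mathfrak B$ that reads $(w,H)$ and has some *marked* states. It begins by choosing one of two tasks.

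- It waits, and at some point enters a marked state. From there it can continue only at positions outside $H$.
- It simulates $\mathfrak A$, stores the current state at some position of $H$, and from then on records whether an accepting state has been seen. On completing an $H$-lasso, it enters a marked state that loops on every letter.

Thus $\mathfrak B$ has an infinite run visiting a marked state iff $H$ is finite or there is an $H$-lasso. It too is described by formulas of polynomial size.

Put $X=(X_0,H)$. Let $W$ contain $K$ and tracks for the bits of the state $r_n$ of $\mathfrak B$. Consider the formula
$$init(r_0)\ \wedge\ step\bigl(r_n,w(n),H(n),r_{n+1}\bigr)\ \wedge\ \bigl(n\in K\to marked(r_n)\bigr).$$
For each of its subformulas, add to $W$ a track recording its value at $n$. This turns the formula into a conjunction $\varphi(n)$ of clauses with at most three literals, using only the positions $0$, $n$ and $n+1$.

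A triple $(Z,Y,X)$ is refuted iff $H$ is finite or there is an $H$-lasso. So some $H$ leaves it unrefuted iff $\forall G\,\xi$ holds. Hence (5) is true iff some $Z$ satisfies (4). Lemmas 3 and 2 now give, in polynomial time, a consistent periodic forward presentation that has a Q-plausible set iff (5) is true. □

**Proof of Theorem 4.**

*(i) Upper bound.* In a forward presentation, the finitely many rules on each interval $[t,t+1]$ can be computed. So $\mathcal C_0$ is a $\Pi^0_1$ class, and $u$ is computable on it. A consistent $\Delta$ is beaten in round 1 iff
$$\exists\delta\in u(\Delta)\ \exists\Delta'\in\mathcal C_0:\ u(\Delta')\subseteq u(\Delta)\setminus\{\delta\}.$$
By König's lemma, projecting a $\Pi^0_1$ class along Cantor space gives a $\Pi^0_1$ class. So this condition is $\Sigma^0_2$, and $\mathcal C_1$ is $\Pi^0_2$. It follows that $\mathcal C_2$ is $\Pi^1_1$ and $\mathcal C_3$ is $\Pi^1_2$. By Lemma 1, the Q-plausible sets form a $\Pi^1_2$ class, and existence is $\Sigma^1_3$.

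*(ii) Representation.* By the normal form for set quantifiers (Rogers, 1967, Chapter 16), we can compute from $\psi$ an oracle machine $M$ such that
$$\psi(z)\iff\forall y\subseteq\mathbb N\ \exists x\subseteq\mathbb N\ \forall i:\ M^{z,y,x}(i)\text{ halts}.$$
Take $M$ to be a counter machine with counters $c_1,\dots,c_m$. It starts at instruction $q_0$, with its input in $c_1$ and the other counters zero. Its instructions are increments, decrements with a zero test, tests of whether $c_1$ belongs to an oracle, and halts.

Following Minsky (1967), encode the counters by $\prod_kp_k^{c_k}$, where $p_k$ is the $k$th prime. For a set $v$, put $v^\circ=\{i\mid2^i\in v\}$. Let $Z,Y,X$ be single tracks. Let $W$ consist of $K$, $P$, $S_Z$, $S_Y$, $S_X$, and a track $T_q$ for each instruction $q$. The formula $\varphi(n)$ has four groups of clauses.

1. $0\notin P$; $\ 1\in P$; $\ 2n+3\notin P$; and $2n+2\in P\leftrightarrow n+1\in P$. These hold for all $n$ iff $P$ is the set of powers of two.

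2. For $v\in\{Z,Y,X\}$: $\ n\in P\to(n\in S_v\leftrightarrow n\in v)$; and $p_kn\in S_v\leftrightarrow n\in S_v$ for $2\le k\le m$. These force a code to lie in $S_v$ iff its counter $c_1$ lies in $v^\circ$. They are satisfied by the set of positive integers whose largest power-of-two divisor is in $v$.

3. For each instruction $q$:
   - "Increment $c_k$ and go to $q'$": $\ n\in T_q\to p_kn\in T_{q'}$.
   - "If $c_k>0$, decrement it and go to $q'$, else go to $q''$": $\ p_kn\in T_q\to n\in T_{q'}$; and $p_kn+b\in T_q\to p_kn+b\in T_{q''}$ for $0<b<p_k$.
   - "If $c_1\in v^\circ$, go to $q'$, else go to $q''$": $\ n\in T_q\wedge n\in S_v\to n\in T_{q'}$; and $n\in T_q\wedge n\notin S_v\to n\in T_{q''}$.
   - "Halt": $\ n\notin T_q$.

4. $n\in K\wedge n\in P\to n\in T_{q_0}$; and $n\in K\wedge n\notin P\to n\in Z$.

We claim that $(Z,Y,X)$ is refuted iff $Z\not\subseteq P$ or $M^{Z^\circ,Y^\circ,X^\circ}$ diverges on some input.

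Given a refutation, choose $n\in K$. If $n\notin P$, then $n\in Z\setminus P$. If $n=2^i$, induction along the run on input $i$ puts the code of every configuration into the track $T_q$ of its instruction. So the run never halts.

Conversely, if $n\in Z\setminus P$, take $K=\{n\}$ and all $T_q$ empty. If the run on $i$ diverges, take $K=\{2^i\}$ and let $T_q$ consist of the codes visited at instruction $q$. This proves the claim.

Hence (4) holds iff $Z\subseteq P$ and $\psi(Z^\circ)$. Lemmas 3 and 2 give the required presentation, with $f$ the fluent $Z$. Finally, every $\Sigma^1_3$ sentence can be put effectively in the form $\exists z\,\psi(z)$ with $\psi$ a $\Pi^1_2$ formula. This gives $\Sigma^1_3$-hardness. □

**Proof of Theorem 5.** For any presentation, $E(\Delta)$ is uniformly recursively enumerable in $\Delta$. So $\mathcal P_0$ and the three orderings are arithmetical. Then $\mathcal P_i$ is $\Pi^1_i$ for $i=1,2,3$, and existence is $\Sigma^1_4$.

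For hardness, add to group (v) of Lemma 3 the requirement
$$\text{the mode is not 0, or }\exists m\ (n+m\in K).$$
Implement its last disjunct by a rule (2) with a second parameter $m$ and with $\Phi=\{[2n+2m+1]K\}$. The analysis in Lemma 2 is unchanged, because some rule (2) for $(j,n)$ still fires exactly when $\chi_j(n)$ holds.

The new requirement is invariant under normalisation. In mode 0, it holds for all $n$ iff $K$ is infinite. So the proof of Lemma 3 also goes through, with "$K$ infinite" in place of "$K$ nonempty" in the definition of refutation.

A $\Sigma^1_4$ sentence can be put effectively in the form
$$\exists z\,\forall y\,\exists x\ \forall g\in\mathbb N^{\mathbb N}\ \exists k\ Q(z,y,x,g,k),$$
where $z,y,x$ are sets and $Q$ is recursive (Rogers, 1967, Chapter 16). Infinite subsets of $\mathbb N$ correspond bijectively to functions $g$ through their successive gaps. Let $M$ use the oracles $Z^\circ,Y^\circ,X^\circ,K^\circ$, read $g$ from $K^\circ$, and search for $k$.

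Take groups 1–3 from the previous proof, with a fourth oracle track $S_K$. Replace group 4 by the clauses $n\in K\to n\in P$ and $1\in T_{q_0}$. Then $(Z,Y,X)$ is refuted iff the search diverges for some $g$. So some $Z$ satisfies (4) iff the given sentence is true. □

## References

Andrews, U., & San Mauro, L. (2025). Complexity in finitary argumentation (extended version). arXiv:2508.16986.

Baumann, R., & Spanring, C. (2015). Infinite argumentation frameworks: On the existence and uniqueness of extensions. In *Advances in Knowledge Representation, Logic Programming, and Abstract Argumentation*. Springer.

Bozzelli, L., & Pearce, D. (2015). On the complexity of temporal equilibrium logic. In *Symposium on Logic in Computer Science*. arXiv:1503.00043.

Büchi, J. R. (1962). On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, pp. 1–11. Stanford University Press.

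Cadoli, M., Eiter, T., & Gottlob, G. (2005). Complexity of propositional nested circumscription and nested abnormality theories. *ACM Transactions on Computational Logic*, *6(2)*, 232–272.

Eiter, T., & Gottlob, G. (1995). On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence*, *15*, 289–323.

Jech, T. (2003). *Set Theory* (3rd edition). Springer.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Schlipf, J. S. (1986). How uncomputable is general circumscription? In *Symposium on Logic in Computer Science*.

Schlipf, J. S. (1987). Decidability and definability with circumscription. *Annals of Pure and Applied Logic*, *35*, 173–191.

Sistla, A. P., Vardi, M. Y., & Wolper, P. (1987). The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science*, *49*, 217–237.

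Vardi, M. Y., & Wolper, P. (1994). Reasoning about infinite computations. *Information and Computation*, *115(1)*, 1–37.

Verheij, B. (1996). Two approaches to dialectical argumentation: Admissible sets and argumentation stages. In *Dutch Conference on Artificial Intelligence*, pp. 357–368.

Vo, Q. B., & Foo, N. Y. (2005). Reasoning about action: An argumentation-theoretic approach. *Journal of Artificial Intelligence Research*, *24*, 465–518. arXiv:1109.2138.

Xu, J., & Luo, J. (2026). Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008.
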